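\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\Large Unions of Spectral Sparsifiers and the Kadison-Singer Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the theorem of Marcus, Spielman, and Srivastava (MSS), a graph with leverage scores at most $\ell$ can be partitioned into $k\le 1/\ell$ subgraphs, each of which is an $O(\epsilon)$-spectral approximation after rescaling, where $\epsilon=\sqrt{k\ell}$. Paschalidis and Zhuang construct such a partition and keep one part as a sparsifier. We ask how much better an arbitrary union of $j$ parts can be. We show that there is a single partition in which, for all $j$, every rescaled union of $j$ parts has error
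\[
O\left(\frac{\epsilon}{\sqrt j}+\min\left\{\epsilon,\ \epsilon^2\sqrt{\log(\eu k/j)}\right\}\right),
\]
independently of the number of vertices. For every $j\le k/2$, this is optimal up to a constant factor in the worst case over multigraphs. In particular, there is a partition into about $\ell^{-1/2}$ parts such that every way of dividing the parts into two equal groups meets the MSS bound $O(\sqrt\ell)$. The proof divides each edge into parallel copies and recombines them in pairs, using a new signing theorem that controls exponentially many operator norms at once. If edges may be shared and reweighted, the same error bound holds for $k$ sparsifiers of any weighted graph, each with $O(n/\epsilon^2)$ edges. Our results are existential.
\end{abstract}

\section{Introduction}

A sparsifier stands in for a graph that is too large to handle directly, and its accuracy is governed by how many edges we can afford to keep. Suppose that the edges of a graph are divided among $k$ machines, and that the share of each machine is a sparsifier of the whole. A user who reaches $j$ machines holds $j$ times as many edges, and would like the error to drop by a factor of $\sqrt j$. The difficulty is that the edges must be divided before we know which machines will answer. This paper determines how much of that gain can be guaranteed.

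\subsection{Spectral Approximation.}

Graphs in this paper are undirected and weighted, and may have parallel edges. We write $\delta_i$ for standard basis vectors, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. An edge $e=\{x,y\}$ of weight $w_e$ has incidence vector $b_e=\sqrt{w_e}(\delta_x-\delta_y)$, and the Laplacian of $G$ is $L_G=\sum_e b_eb_e^T$. We compare graphs in the sense of Spielman and Teng \cite{ST}.

\begin{definition}[Spectral approximation]
For $\theta\geq 0$, a graph $H$ is a \emph{$\theta$-spectral approximation} of $G$ if $(1-\theta)L_G\preceq L_H\preceq(1+\theta)L_G$. The least such $\theta$ is the \emph{error} of $H$.
\end{definition}

\begin{definition}[Leverage score]
The \emph{leverage score} of an edge $e$ of $G$ is $\ell_e=b_e^TL_G^+b_e$, where $L_G^+$ is the pseudoinverse.
\end{definition}

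The leverage scores sum to the rank of $L_G$. Batson, Spielman, and Srivastava (BSS) \cite{BSS} proved that for $0<\epsilon<1$, every graph on $n$ vertices has a reweighted subgraph with $O(n/\epsilon^2)$ edges and error at most $\epsilon$.

\subsection{Partitions from the Kadison-Singer Problem.}

The solution of the Kadison-Singer problem by Marcus, Spielman, and Srivastava (MSS) \cite{MSS} splits a graph with leverage scores at most $\ell$ into two halves, each of which has error $O(\sqrt\ell)$ once its weights are doubled. Following a suggestion of Srivastava \cite{Sri}, Paschalidis and Zhuang \cite{PZ} iterate this step to recover the BSS theorem. After $t$ rounds they have $k=2^t$ edge-disjoint sparsifiers, each with error $O(\epsilon)$ for $\epsilon=\sqrt{k\ell}$. They point out that the whole graph has been partitioned into sparsifiers, and they go on to use only the smallest one.

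Their recursion gives a little more. If $j$ parts form a complete subtree of the recursion, then their union is a graph from an earlier round, so it has error $O(\epsilon/\sqrt j)$. For a general set of $j$ parts, the triangle inequality gives only $O(\epsilon)$. This suggests a question.

\begin{quote}
\emph{Can the partition be chosen so that every union of $j$ parts is as good as a subtree with $j$ leaves?}
\end{quote}

\subsection{Our Contribution.}

The answer is yes up to $k\approx\ell^{-1/2}$, and beyond that point a second term appears. For $0<\epsilon\le1$ and $1\le j\le k$, define
\begin{equation}\label{eq:eta}
\eta(\epsilon,k,j)=\frac{\epsilon}{\sqrt j}+\min\left\{\epsilon,\ \epsilon^2\sqrt{\log\frac{\eu k}{j}}\right\}.
\end{equation}
Throughout, $C$ and $c$ denote positive universal constants, and logarithms are natural unless a base is shown.

\begin{theorem}\label{th:main}
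Let $G$ be a graph with leverage scores at most $\ell$, let $k$ be an integer with $2\le k\le1/\ell$, and put $\epsilon=\sqrt{k\ell}$. The edges of $G$ can be partitioned into $k$ parts so that, for every $j$, the union of any $j$ parts with its weights multiplied by $k/j$ is a $C\eta(\epsilon,k,j)$-spectral approximation of $G$.
\end{theorem}

Both terms of \eqref{eq:eta} are necessary.

\begin{theorem}\label{th:lower}
For all $\ell$ and $k$ with $2\le k\le1/\ell$, there is a graph, possibly with parallel edges, whose leverage scores are at most $\ell$ and which has the following property. For every partition of its edges into $k$ parts and every $1\le j\le k/2$, some union of $j$ parts, with its weights multiplied by $k/j$, has error at least $c\,\eta(\sqrt{k\ell},k,j)$.
\end{theorem}

The range $k/2<j<k$ reduces to this one, since the error of a union of $j$ parts is exactly $(k-j)/j$ times the error of its complement. Because $j\log(\eu k/j)\le k$, the first term of \eqref{eq:eta} dominates for every $j$ when $k\le\ell^{-1/2}$. For instance, with about $\ell^{-1/2}$ parts, \emph{every} union of half the parts has error $O(\sqrt\ell)$. This is the accuracy that MSS guarantee for one chosen bipartition, while the triangle inequality gives $O(\ell^{1/4})$. For larger $k$, Theorem \ref{th:lower} with $j=\lfloor k/2\rfloor$ shows that a factor of order $k\sqrt\ell$ can be lost.

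In Section \ref{sec:bounded}, we state Theorem \ref{th:main} for arbitrary real vectors and reduce it to a signing theorem in which each vector chooses between two colors. This theorem must control exponentially many operator norms with no dependence on the dimension. Section \ref{sec:gauss} supplies the probabilistic input, a small-ball inequality that remains useful when a union bound over eigenvalues fails. Section \ref{sec:sign} proves the signing theorem by splitting each vector into a localized piece and a short remainder. In Section \ref{sec:general}, we drop the assumption on leverage scores by allowing the sparsifiers to share edges, and in Section \ref{sec:lower} we prove Theorem \ref{th:lower}.

\subsection{Related Work.}

Partitions into many parts, each controlled separately, appear in \cite{MSS,AW,Bow}. Akbas and Sra recently proved the Matrix Spencer conjecture \cite{AS1} and a signing theorem in terms of variance and Frobenius norms, with multicolor versions \cite{AS2}. There are also Kadison-Singer theorems for matrices of rank $r$ \cite{Kat,Walk}, with a loss of $O(\sqrt{\log(2r)})$ in \cite{Walk}. The usual way to impose many constraints through such theorems is to take a direct sum. Here that would require $\binom kj$ blocks, and for $j\le k/2$ a loss of $\sqrt{\log\binom kj}$ cancels the entire gain of $\sqrt j$. We are not aware of earlier work on the question above.

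Our proof uses three recent tools. The first is the signing criterion of Guo, Fang, and Lu \cite{GFL}, in the form given by Karingula and Lovett \cite{KL}. The second is the matrix-weighted Poincar\'e inequality of \cite{AS1}. The idea of combining these two through a determinant-weighted Gaussian density is from \cite{AS2}. The third is a moment bound from the theory of intrinsic freeness \cite{BBvH}, obtained by the Fock space method of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang \cite{BKNPW}.

\section{Partitions for bounded leverage scores}\label{sec:bounded}

This section establishes the following statement about vectors, assuming one signing theorem. Call $a\in\R^k$ \emph{$j$-sparse} if it has at most $j$ nonzero entries, and write
\[
\rho_j=j\log(\eu k/j).
\]
For $1\le j\le k$ we have $\rho_j\ge\max\{j,\,1+\log k\}$.

\begin{theorem}\label{th:vectors}
Let $v_1,\dots,v_m\in\R^n$ satisfy $|v_i|^2\le\ell$ and $B=\sum_iv_iv_i^T\preceq I$. Let $2\le k\le1/\ell$ and $\epsilon=\sqrt{k\ell}$. There is a partition $S_1\sqcup\dots\sqcup S_k=[m]$ such that the matrices $X_u=k\sum_{i\in S_u}v_iv_i^T-B$ satisfy
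\[
\|X_u\|\le C\epsilon
\qquad\text{and}\qquad
\Big\|\sum_ua_uX_u\Big\|\le C\left(\epsilon+\epsilon^2\sqrt{\rho_j}\right)|a|
\]
for all $u,j\in[k]$ and all $j$-sparse $a\in\R^k$. In particular, the average of any $j$ of the $X_u$ has norm at most $C\eta(\epsilon,k,j)$.
\end{theorem}

We refer to the elements of $[k]$ as colors. In the signing theorem, each vector has only two colors available.

\begin{theorem}[Two choices]\label{th:two}
There is a universal constant $C_0$ with the following property. Let $0<\alpha\le\beta$, and let $v_1,\dots,v_m\in\R^n$ satisfy $|v_i|^2\le\alpha$. Suppose each index $i$ has two distinct colors $u_i,u_i'\in[k]$. Let $E_u$ be the set of indices having $u$ as one of their colors, and assume $\sum_{i\in E_u}v_iv_i^T\preceq\beta I$ for every $u$. For $x\in\R^m$ and $a\in\R^k$, put
\[
c_i=\delta_{u_i}-\delta_{u_i'},\qquad D_a(x)=\sum_ix_i\langle c_i,a\rangle\,v_iv_i^T.
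\]
Then there is $s\in\{\pm1\}^m$ such that, for all $u,j\in[k]$ and all $j$-sparse unit vectors $a$,
\begin{equation}\label{eq:two}
\|D_{\delta_u}(s)\|\le C_0\sqrt{\alpha\beta}
\qquad\text{and}\qquad
\|D_a(s)\|\le C_0\left(\sqrt{\alpha\beta}+\alpha\sqrt{\rho_j}\right).
\end{equation}
\end{theorem}

To pass from two choices to $k$, we divide and recombine edges as in \cite{PZ}. We first spread copies of each edge evenly over all colors, and then merge the copies in pairs. This is a multicolor form of the bit-by-bit rounding of Lov\'asz, Spencer, and Vesztergombi \cite{LSV}.

\begin{algorithm}\label{alg}
Given the vectors of Theorem \ref{th:vectors}, choose an integer $t$ with $2^{-t}\le\ell$. At stage $r$, each index $i$ has $2^r$ colored copies, and each copy carries the matrix $2^{-r}v_iv_i^T$.
\begin{enumerate}
\item At stage $t$, give each color $\lfloor2^t/k\rfloor$ or $\lceil2^t/k\rceil$ copies of each index.
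\item To pass from stage $r$ to stage $r-1$, pair up the copies of each index and merge each pair into one copy. A pair with a single color keeps that color. Apply Theorem \ref{th:two} to all other pairs together, using one vector $2^{-r/2}v_i$ for each pair of copies of $i$. The merged copy takes the first of its two colors if its sign is $+1$, and the second otherwise.
\item At stage $0$, let $S_u$ be the set of indices whose only copy has color $u$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{th:vectors}]
Let $B_u^{(r)}$ be the sum of the matrices of color $u$ at stage $r$. Initially,
\begin{equation}\label{eq:start}
\|B_u^{(t)}-B/k\|\le2^{-t}\le\ell,
\end{equation}
so $B_u^{(t)}\preceq(2/k)I$. Define $\alpha_r=2^{-r}\ell$, $\beta_t=2/k$, and $\sqrt{\beta_{r-1}}=\sqrt{\beta_r}+C_0\sqrt{\alpha_r}$. Since $\ell\le1/k$, we have $\alpha_r\le\beta_r\le(\sqrt2+3C_0)^2/k$ for all $r$.

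Suppose $B_u^{(r)}\preceq\beta_rI$ for all $u$. Then Theorem \ref{th:two} applies at stage $r$ with parameters $\alpha_r$ and $\beta_r$, and in its notation
\[
B_u^{(r-1)}-B_u^{(r)}=D_{\delta_u}(s).
\]
Hence $\|B_u^{(r-1)}\|\le\beta_r+C_0\sqrt{\alpha_r\beta_r}\le\beta_{r-1}$, and the theorem applies at every stage by induction. Adding \eqref{eq:two} over the stages and using \eqref{eq:start}, we find for each $j$-sparse unit vector $a$ that
\[
\Big\|\sum_ua_u\big(B_u^{(0)}-B/k\big)\Big\|
\le\ell\sqrt j+C_0\sum_{r=1}^t\left(\sqrt{\alpha_r\beta_r}+\alpha_r\sqrt{\rho_j}\right)
\le C\left(\sqrt{\ell/k}+\ell\sqrt{\rho_j}\right).
\]
The first inequality of \eqref{eq:two} likewise gives $\|B_u^{(0)}-B/k\|\le C\sqrt{\ell/k}$. Multiplying by $k$ proves the two bounds. For an average over a set $J$ of $j$ colors, use the first bound with the triangle inequality, and the second with $a=\one_J/j$.
\end{proof}

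\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Theorem \ref{th:vectors} to the vectors $v_e=L_G^{+/2}b_e$, for which $|v_e|^2=\ell_e$ and $B$ is a projection. If $H$ is the rescaled union of the parts in a set $J$ of size $j$, then $L_H-L_G=L_G^{1/2}\big(\frac1j\sum_{u\in J}X_u\big)L_G^{1/2}$.
\end{proof}

\begin{remark}
One could instead apply Theorem \ref{th:two} to each level of the halving recursion of \cite{PZ}. A set of $j$ leaves can then collect error from about $\log j$ levels with no geometric decay between them. In Algorithm \ref{alg}, the earlier rounds act on shorter vectors, so the errors are summable for every set of colors.
\end{remark}

\section{A small-ball bound for Gaussian matrices}\label{sec:gauss}

Let $A_1,\dots,A_m$ be symmetric $N\times N$ matrices, and write $A(x)=\sum_ix_iA_i$. Let $X=A(g)$, where $g$ is a standard Gaussian vector. The goal of this section is the following estimate.

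\begin{theorem}\label{th:smallball}
Suppose $\sigma,\nu>0$ satisfy $\|\E X^2\|\le\sigma^2$ and $\|A(x)\|_F\le\nu|x|$ for all $x$. Then for every integer $p\ge2$,
\[
\Prob\left(\|X\|\le240\sqrt{\sigma^2+p\nu^2}\right)\ge\exp\left(-N\eu^{-p}\right).
\]
\end{theorem}

Markov's inequality would give the lower bound $1-N\eu^{-p}$, which says nothing when $p<\log N$. Our choice of $p$ cannot depend on $N$, so we need the exponential form.

We will repeatedly use Royen's Gaussian correlation inequality \cite{Roy}, which states that $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for a centered Gaussian measure $\gamma$ and symmetric convex sets $K,K'$. Suppose a probability measure $\mu$ has an even, log-concave density with respect to $\gamma$. Integrating over level sets gives
\begin{equation}\label{eq:gci}
\mu(K)\ge\gamma(K)\qquad\text{and}\qquad\E_\mu\varphi\le\E_\gamma\varphi
\end{equation}
for every symmetric convex set $K$ and every even convex function $\varphi\ge0$. We also need the following inequality of Akbas and Sra.

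\begin{lemma}[Lemma 2.2, \cite{AS1}]\label{lem:AS}
Let $H(x)$ be a symmetric matrix depending affinely on $x\in\R^m$, and suppose $\Omega=\{x:H(x)\succ0\}$ is nonempty. Let $U\ge0$ be smooth and convex on $\R^m$, and let $\mu$ have density proportional to $\eu^{-|x|^2/2-U(x)}\det H(x)^4$ on $\Omega$. For every vector-valued polynomial $F$,
\[
\E_\mu[F^TH^{-1}F]-\E_\mu[H^{-1}F]^T\,\E_\mu[H^{-1}]^{-1}\,\E_\mu[H^{-1}F]\le\sum_i\E_\mu\left[(\partial_iF)^TH^{-1}\partial_iF\right].
\]
\end{lemma}

The next lemma is a variant of Proposition 2.5 and Theorem 1.4 of \cite{AS1}, and follows their method. We include the proof because we need an additional potential $U$ in (i), and a trace in place of the dimension in (ii).

\begin{lemma}\label{lem:resolvent}
Suppose $\|\sum_iA_i^2\|<1/4$.
\begin{enumerate}
\item[(i)] Let $U:\R^m\to[0,\infty)$ be even and convex, and let $\mu$ have density proportional to
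\[
\eu^{-|x|^2/2-U(x)}\det(I-A(x)^2)^4\,\one\{\|A(x)\|<1\}.
\]
Then $\E_\mu(I\pm A(x))^{-1}\preceq2I$.
\item[(ii)] $\Prob(\|X\|<1)\ge\exp\left(-16\tr\sum_iA_i^2\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume first that $U$ is smooth. Write $A=A(x)$, $R=(I-A)^{-1}$, and $M=\E_\mu R$. By symmetry, $\E_\mu A=0$ and $M=\E_\mu(I+A)^{-1}=\E_\mu(I-A^2)^{-1}\succeq I$. Apply Lemma \ref{lem:AS} with $H=(I-A)\oplus(I+A)$ and $F=(A\xi,0)$ for a fixed vector $\xi$. Since $RA=R-I$ and $ARA=R-I-A$, we obtain
\begin{equation}\label{eq:dyson}
I-M^{-1}=(M-I)-(M-I)M^{-1}(M-I)\preceq\sum_iA_iMA_i.
\end{equation}
This rules out $\|M\|=2$, for then the left side would have norm $1/2$ and the right side would have norm less than $1/2$.

Now replace each $A_i$ by $sA_i$, for $0\le s\le1$, and call the resulting matrix $M_s$. The matrix $R\det(I-A^2)^4\one\{\|A\|<1\}$ is a bounded continuous function of $A$, so $M_s$ is continuous in $s$. As $M_0=I$ and $\|M_s\|$ never equals $2$, we have $M_s\prec2I$ for all $s$. For general $U$, convolve $U$ with an even mollifier and use dominated convergence. This proves (i).

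For (ii), take $U=0$. From $I\preceq M_s\preceq2I$ and \eqref{eq:dyson}, we get $M_s-I\preceq2(I-M_s^{-1})\preceq4s^2\sum_iA_i^2$. Let $Z(s)=\E[\det(I-s^2X^2)^4\one\{s\|X\|<1\}]$. Then
\[
-\frac{Z'(s)}{Z(s)}=\frac8s\tr(M_s-I)\le32s\tr\sum_iA_i^2.
\]
Integrate over $s$, and use $Z(0)=1$ and $Z(1)\le\Prob(\|X\|<1)$.
\end{proof}

For a rectangular matrix $Y$, its \emph{dilation} is $\widehat Y=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. It has the same operator norm as $Y$, and $\widehat Y^2=YY^T\oplus Y^TY$. We now improve Lemma \ref{lem:resolvent}(ii) so that only the unusually large eigenvalues are charged. The idea is to add two independent copies of $X$, after forcing the second copy to be small on the subspace where the first is large.

\begin{lemma}\label{lem:doubling}
If $\|\E X^2\|\le\sigma^2$ and $T\ge40\sigma>0$, then for every integer $p\ge2$,
\[
\Prob(\|X\|\le T)\ge\exp\left(-\E\tr(60X/T)^{2p}\right).
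\]
\end{lemma}

\begin{proof}
Let $\psi(t)=-\log\Prob(\|X\|\le t)$, and fix $t\ge50\sigma$. Let $\Pi$ be the projection onto the eigenvectors of $X$ whose eigenvalues exceed $t/24$ in absolute value. Put $\Pi^\perp=I-\Pi$ and $r=\rank\Pi$, and let $X'$ be an independent copy of $X$.

Given $X$, the dilation of $(24/t)X'\Pi$ is a Gaussian matrix whose expected square has norm less than $1/4$ and trace at most $r/2$. By Lemma \ref{lem:resolvent}(ii) and Gaussian correlation,
\begin{equation}\label{eq:second}
\Prob\left(\|X'\|\le t,\ \|X'\Pi\|\le t/24\ \middle|\ X\right)\ge\eu^{-\psi(t)-8r}.
\end{equation}
Suppose this event occurs and also $\|X\|\le t$. In the decomposition
\[
X+X'=\left(\Pi X\Pi+\Pi^\perp X'\Pi^\perp\right)+\Pi^\perp X\Pi^\perp+X'\Pi+\Pi X'\Pi^\perp,
\]
the term in parentheses is block diagonal with norm at most $t$. Each of the other three has norm at most $t/24$. Thus $(X+X')/\sqrt2$, which has the law of $X$, has norm at most $9t/(8\sqrt2)<4t/5$.

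Average \eqref{eq:second} over $X$ conditioned on $\|X\|\le t$, and use Jensen's inequality. Since $r\le\tr(24X/t)^{2p}$, and this trace is even and convex, \eqref{eq:gci} gives
\[
\psi(4t/5)\le2\psi(t)+8\,\E\left[r\ \middle|\ \|X\|\le t\right]\le2\psi(t)+8\,\E\tr(24X/t)^{2p}.
\]
We iterate this with $t=(5/4)^hT$ for $h=1,2,\dots$. The remainder $2^h\psi((5/4)^hT)$ tends to zero because $\|X\|$ has Gaussian tails. As $2(4/5)^{2p}<0.82$,
\[
\psi(T)\le8\sum_{h\ge0}\left(2(4/5)^{2p}\right)^h\E\tr(20X/T)^{2p}\le45\,\E\tr(20X/T)^{2p}\le\E\tr(60X/T)^{2p}.\qedhere
\]
\end{proof}

It remains to bound the moments. The following is a form of the strengthened noncommutative Khintchine inequality of \cite{BKNPW}. We give a short proof of the version that we use.

\begin{lemma}\label{lem:moments}
Under the hypotheses of Theorem \ref{th:smallball}, $\E\tr X^{2p}\le N\left(4(\sigma^2+p\nu^2)\right)^p$.
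\end{lemma}

\begin{proof}
Give the $\R^N$-valued polynomials in $g$ the norm $\|f\|_{L^2}=(\E|f|^2)^{1/2}$. The adjoint of $\partial_i$ is $\partial_i^*=g_i-\partial_i$, so multiplication by $X$ is the operator $\mathcal D+\mathcal D^*$, where $\mathcal D=\sum_iA_i\partial_i$. The relation $\partial_i\partial_h^*-\partial_h^*\partial_i=\one\{i=h\}$ gives
\[
\|\mathcal D^*f\|_{L^2}^2=\sum_i\E|A_if|^2+\E\sum_{i,h}\langle A_i\partial_hf,A_h\partial_if\rangle.
\]
Set $\Theta_{abc}=\sum_i(A_i)_{ab}\,\partial_if_c$. The double sum equals $\sum_{a,b,c}\Theta_{abc}\Theta_{acb}$, which by Cauchy-Schwarz is at most
\[
\sum_{a,b,c}\Theta_{abc}^2=\sum_c\|A(\nabla f_c)\|_F^2\le\nu^2\sum_i|\partial_if|^2.
\]
If $f$ has degree at most $p$, its Hermite expansion shows that $\sum_i\E|\partial_if|^2\le p\,\E|f|^2$. Hence $\|\mathcal D^*f\|_{L^2}\le\tau\|f\|_{L^2}$, where $\tau^2=\sigma^2+p\nu^2$. The same bound holds for $\mathcal Df$, since $\|\mathcal Df\|_{L^2}^2=\E\langle f,\mathcal D^*\mathcal Df\rangle$ and $\mathcal Df$ also has degree at most $p$. Starting from a constant unit vector $\xi$ and multiplying by $X$ repeatedly, we get $\E|X^p\xi|^2\le(2\tau)^{2p}$. Summing over an orthonormal basis completes the proof.
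\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smallball}]
For $T=240\sqrt{\sigma^2+p\nu^2}$, Lemma \ref{lem:moments} gives $\E\tr(60X/T)^{2p}\le N4^{-p}\le N\eu^{-p}$. Now apply Lemma \ref{lem:doubling}.
\end{proof}

\section{Signing with two choices}\label{sec:sign}

We now prove Theorem \ref{th:two}. The signs will come from a distribution on fractional solutions that changes little when one coordinate is shifted. For a probability measure $P$ on $\R^m$, let $\Delta_i(P)$ be the total variation distance between $P$ and its translate by $6\delta_i$.

\begin{lemma}[Special case of Lemma 1.4, \cite{KL}]\label{lem:KL}
Let $P$ be a finitely supported probability measure on $\R^m$ with mean $\bar x$, and suppose $\Delta_i(P)\le1/3$ for every $i$. Then for some $s\in\{\pm1\}^m$, the point $\bar x+s$ lies in the convex hull of the support of $P$.
\end{lemma}

By duality, it suffices to control a weighted average of the $\Delta_i$, with a measure that may depend on the weights.

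\begin{corollary}\label{cor:weights}
Let $K\subseteq\R^m$ be closed and convex. Suppose that for every probability vector $w\in\R^m$, there is a symmetric probability measure $P$ on $K$ with $\sum_iw_i\Delta_i(P)<1/3$. Then $K$ contains a point of $\{\pm1\}^m$.
\end{corollary}

\begin{proof}
Consider the set of $t\in\R^m$ for which some symmetric $P$ on $K$ has $\Delta_i(P)\le t_i$ for all $i$. This set is convex, because each $\Delta_i$ is convex in $P$. If it missed $(-\infty,1/3)^m$, a separating hyperplane would give a probability vector $w$ violating the hypothesis. So some symmetric $P$ on $K$ has $\Delta_i(P)<1/3$ for all $i$.

These strict inequalities survive conditioning on a large ball about the origin. Next, round every coordinate down to a multiple of $1/h$, for a positive integer $h$. Rounding commutes with the shifts $6\delta_i$, so it does not increase $\Delta_i$. It moves every point, and the mean, by at most $\sqrt m/h$. Lemma \ref{lem:KL} then gives a sign vector within $2\sqrt m/h$ of $K$. There are finitely many sign vectors and $K$ is closed, so we may let $h\to\infty$.
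\end{proof}

For the rest of the section, adopt the notation of Theorem \ref{th:two} and rescale so that $\beta=1$ and $\alpha\le1$. Every index lies in two of the sets $E_u$, so $\sum_iv_iv_i^T\preceq(k/2)I$. Fix a probability vector $w$.

\subsection{Localizing the Vectors.}

We sort the indices by the size of $w_i$, and show that most vectors of a given weight lie close to a subspace whose dimension we can bound. Define
\[
W=\sum_iw_iv_iv_i^T,\qquad\Lambda=16k^2/\alpha.
\]
For an integer $b$, say that $i$ is in \emph{band} $b$ if $\Lambda^b\le w_i<\Lambda^{b+1}$. Let $Q_b$ be the spectral projection of $W$ for the interval $[\Lambda^{b-1},\Lambda^{b+2})$. Then $Q_bQ_{b'}=0$ whenever $|b-b'|\ge3$, and $\sum_bQ_b\preceq3I$. Since $\tr W\le\alpha$,
\begin{equation}\label{eq:ranks}
\sum_b\Lambda^{b-1}\rank Q_b\le\sum_b\tr(WQ_b)\le3\alpha.
\end{equation}
For $i$ in band $b$, put $y_i=Q_bv_i$ and $z_i=v_i-y_i$. Call $i$ \emph{good} if $w_i>0$ and $|z_i|^2\le\alpha/k$.

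\begin{lemma}\label{lem:good}
The indices that are not good have total weight at most $1/8$.
\end{lemma}

\begin{proof}
For $i$ in band $b$, write $z_i=z_i^-+z_i^+$, where the two terms are the projections of $v_i$ onto the eigenspaces of $W$ with eigenvalues less than $\Lambda^{b-1}$ and at least $\Lambda^{b+2}$, respectively. Restricting $w_iv_iv_i^T\preceq W$ to the first of these spaces gives $w_i|z_i^-|^2\le\Lambda^{b-1}$, and so $|z_i^-|^2\le1/\Lambda$.

An eigenvector of $W$ with eigenvalue $\lambda$ contributes to $z_i^+$ only if $w_i<\lambda/\Lambda$. Summing over an orthonormal basis of eigenpairs $(\lambda,\xi)$,
\[
\sum_iw_i|z_i^+|^2\le\sum_{(\lambda,\xi)}\frac\lambda\Lambda\sum_i\langle\xi,v_i\rangle^2\le\frac{k\alpha}{\Lambda}.
\]
Therefore $\sum_iw_i|z_i|^2\le2k/\Lambda=\alpha/(8k)$, and Markov's inequality finishes the proof.
\end{proof}

Our measure will have $x_i=0$ for each index that is not good. From now on, all sums are over good indices, and $x$ ranges over the corresponding coordinate subspace. Let $F_b$ be the set of good indices in band $b$, and define
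\[
Y_{a,b}(x)=\sum_{i\in F_b}x_i\langle c_i,a\rangle\,y_iy_i^T,\qquad
M_1(x)=\sum_ix_iv_i(z_i\otimes c_i)^T,\qquad
M_2(x)=\sum_ix_iy_i(z_i\otimes c_i)^T.
\]
The identity $v_iv_i^T=y_iy_i^T+v_iz_i^T+z_iy_i^T$ gives
\[
D_a=\sum_bY_{a,b}+M_1(I\otimes a)+\big(M_2(I\otimes a)\big)^T.
\]
The matrix $Y_{a,b}$ is supported on the range of $Q_b$. Grouping the bands modulo $3$, we obtain for every unit vector $a$ that
\begin{equation}\label{eq:decomp}
\|D_a(x)\|\le3\max_b\|Y_{a,b}(x)\|+\|M_1(x)\|+\|M_2(x)\|.
\end{equation}
The last two terms do not depend on $a$. Because the $z_i$ are short, we can control these terms and the matrices $D_{\delta_u}$ through a single matrix of small variance.

\begin{lemma}\label{lem:single}
Define symmetric matrices $A_i$ by
\[
A(x)=\sum_ix_iA_i=\frac1{9\sqrt\alpha}\left(\widehat{M_1(x)}\oplus\widehat{M_2(x)}\oplus\bigoplus_{u=1}^kD_{\delta_u}(x)\right).
\]
Then $\|\sum_iA_i^2\|<1/4$, and $\|A_i\|_1\le1$ for every $i$.
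\end{lemma}

\begin{proof}
For each color $u$ and band $b$, the hypothesis on $E_u$ gives
\begin{equation}\label{eq:ysum}
\sum_{i\in E_u\cap F_b}y_iy_i^T\preceq Q_b.
\end{equation}
Hence $\sum_{i\in E_u}y_iy_i^T\preceq3I$. From $z_iz_i^T\preceq2v_iv_i^T+2y_iy_i^T$, we also get $\sum_{i\in E_u}z_iz_i^T\preceq8I$. Since $|z_i\otimes c_i|^2\le2\alpha/k$,
\[
\sum_i|z_i\otimes c_i|^2v_iv_i^T\preceq\alpha I,\qquad\sum_i|z_i\otimes c_i|^2y_iy_i^T\preceq3\alpha I.
\]
Since $c_ic_i^T\preceq2\delta_{u_i}\delta_{u_i}^T+2\delta_{u_i'}\delta_{u_i'}^T$,
\[
\sum_i|v_i|^2(z_i\otimes c_i)(z_i\otimes c_i)^T\preceq2\alpha\sum_u\Big(\sum_{i\in E_u}z_iz_i^T\Big)\otimes\delta_u\delta_u^T\preceq16\alpha I,
\]
and the same holds with $|y_i|$ in place of $|v_i|$. Finally, $\sum_{i\in E_u}(v_iv_i^T)^2\preceq\alpha I$. These are all the blocks of $81\alpha\sum_iA_i^2$, so $\|\sum_iA_i^2\|\le16/81$. As $k\ge2$, each of the three summands of $9\sqrt\alpha A_i$ has trace norm at most $2\alpha$. Thus $\|A_i\|_1\le6\sqrt\alpha/9\le1$.
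\end{proof}

\subsection{The Localized Constraints.}

The matrices $Y_{a,b}$ will be controlled one at a time. We use the centered Gaussian measure $\gamma$ with density proportional to $\eu^{-q(x)/2}$, where
\[
q(x)=|x|^2+\alpha^{-2}\sum_{u,b}\|Y_{\delta_u,b}(x)\|_F^2.
\]
The second term suppresses the directions in which these matrices have large Frobenius norm, as in the covariance bound for the Gram-Schmidt walk design \cite{HSSZ}. It has little effect on any one coordinate, since $q(\delta_i)=1+2|y_i|^4/\alpha^2\le3$.

For every set of $j$ colors, choose a $\frac12$-net of size at most $5^j$ in the unit sphere supported on those colors. Let $\mathcal N_j$ be the union of these nets, so that $|\mathcal N_j|\le(5\eu k/j)^j\le\eu^{3\rho_j}$. Put
\[
p_j=\left\lceil3\rho_j+\log(k\Lambda^2)\right\rceil,\qquad T_j=240\sqrt{2\alpha+p_j\alpha^2}.
\]
We have $3j\le p_j\le10\rho_j+2/\alpha$, and therefore
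\begin{equation}\label{eq:T}
3\alpha\sqrt j\le T_j\le240\sqrt{4\alpha+10\alpha^2\rho_j}.
\end{equation}
A \emph{constraint} is a triple $r=(j,a,b)$ with $j\in[k]$, $a\in\mathcal N_j$, and $F_b\ne\emptyset$. There are finitely many. Each constraint has a seminorm, a cost, and a sensitivity, defined respectively by
\[
N_r(x)=\frac{\|Y_{a,b}(x)\|}{T_j},\qquad\psi_r=-\log\gamma(N_r\le1),\qquad L_r=\max\{N_r(x):|x_i|\le w_i\text{ for all }i\}.
\]
The sum of the costs may be arbitrarily large, but it becomes bounded when each cost is multiplied by its sensitivity.

\begin{lemma}\label{lem:budget}
$\sum_rL_r\psi_r\le1$.
\end{lemma}

\begin{proof}
Fix $r=(j,a,b)$. Write $x\sim\gamma$ as a linear image of a standard Gaussian vector $g$ with $q(x)=|g|^2$. Then $Y_{a,b}(x)$ is a Gaussian matrix on the range of $Q_b$. The covariance of $x$ is at most $I$, so \eqref{eq:ysum} gives
\[
\E_\gamma Y_{a,b}^2\preceq\sum_{i\in F_b}\langle c_i,a\rangle^2|y_i|^2y_iy_i^T\preceq2\alpha\sum_ua_u^2\sum_{i\in E_u\cap F_b}y_iy_i^T\preceq2\alpha I.
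\]
Also $Y_{a,b}=\sum_ua_uY_{\delta_u,b}$, so Cauchy-Schwarz gives $\|Y_{a,b}(x)\|_F^2\le\alpha^2q(x)=\alpha^2|g|^2$. Theorem \ref{th:smallball} with $\sigma^2=2\alpha$ and $\nu=\alpha$ now shows that $\psi_r\le\eu^{-p_j}\rank Q_b$.

If $|x_i|\le w_i$ for all $i$, then $\|Y_{\delta_u,b}(x)\|\le\Lambda^{b+1}$ by \eqref{eq:ysum}. Since $\sum_u|a_u|\le\sqrt j$, the lower bound in \eqref{eq:T} yields $L_r\le\Lambda^{b+1}/(3\alpha)$. Using \eqref{eq:ranks},
\[
\sum_rL_r\psi_r\le\Big(\sum_{j=1}^k|\mathcal N_j|\eu^{-p_j}\Big)\cdot\frac1{3\alpha}\sum_b\Lambda^{b+1}\rank Q_b\le\Lambda^{-2}\cdot\Lambda^2=1.\qedhere
\]
\end{proof}

\subsection{A Nearly Shift-Invariant Density.}

We now impose all the conditions together. For $\kappa>0$, let $\mu$ be the probability measure with density
\begin{equation}\label{eq:density}
f(x)\ \propto\ \eu^{-q(x)/2}\cdot\det(I-A(x)^2)^4\,\one\{\|A(x)\|<1\}\cdot\prod_r\eu^{-\kappa(N_r(x)-2)_+}.
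\end{equation}
Each of the three factors is even, log-concave, and locally Lipschitz.

\begin{lemma}\label{lem:flux}
For every constraint $r$, we have $\kappa\,\mu(N_r>2)\le\psi_r$.
\end{lemma}

\begin{proof}
Let $\mu_r$ be the probability measure obtained by omitting the term for $r$ from the product in \eqref{eq:density}, and let
\[
h(t)=\log\E_{\mu_r}\eu^{-\kappa(N_r(x)-t)_+}.
\]
The function $(N_r(x)-t)_+$ is jointly convex in $x$ and $t$. Marginals of log-concave functions are log-concave \cite{Pre}, so $h$ is concave. Its right derivative at $2$ is $\kappa\,\mu(N_r>2)$, which is therefore at most $h(2)-h(1)$. Now $h(2)\le0$, while $h(1)\ge\log\mu_r(N_r\le1)\ge-\psi_r$ by \eqref{eq:gci}.
\end{proof}

\begin{lemma}\label{lem:variation}
For every $\kappa>0$, we have $\sum_iw_i\int|\partial_if|\le19$.
\end{lemma}

\begin{proof}
We write $\int|\partial_if|=\E_\mu|\partial_i\log f|$ and treat the three factors of \eqref{eq:density} in turn.

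The linear function $\partial_iq/2$ has variance $q(\delta_i)\le3$ under $\gamma$. By \eqref{eq:gci}, the first factor contributes at most $\sqrt3$ for each $i$.

The logarithmic derivative of the second factor is $4\tr\big(A_i[(I+A)^{-1}-(I-A)^{-1}]\big)$. In absolute value, this is at most $4\tr\big((A_i^2)^{1/2}[(I+A)^{-1}+(I-A)^{-1}]\big)$. By Lemma \ref{lem:single}, we may apply Lemma \ref{lem:resolvent}(i) with
\[
U(x)=\tfrac12\left(q(x)-|x|^2\right)+\kappa\sum_r(N_r(x)-2)_+.
\]
So the second factor contributes at most $16\|A_i\|_1\le16$ for each $i$.

For the third factor, consider a point where $N_r$ is differentiable. There $\sum_iw_i|\partial_iN_r|$ is the derivative of the seminorm $N_r$ along a vector with entries $\pm w_i$, so it is at most $L_r$. The weighted contribution of the third factor is thus at most
\[
\sum_rL_r\,\kappa\,\mu(N_r>2)\le\sum_rL_r\psi_r\le1,
\]
by Lemmas \ref{lem:flux} and \ref{lem:budget}. The total is at most $\sqrt3+16+1<19$.
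\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Let $K$ be the closed convex set of all $s\in\R^m$ satisfying \eqref{eq:two}, and let $w$ be any probability vector. Draw $x$ from the measure $\mu$ above, with zeros in the coordinates that are not good, and let $P_0$ be the law of $480x$. Shifting $480x$ by $6\delta_i$ amounts to shifting $x$ by $\delta_i/80$, so $\Delta_i(P_0)\le\frac1{160}\int|\partial_if|$ for good $i$. For the other indices we use $\Delta_i\le1$. Lemmas \ref{lem:good} and \ref{lem:variation} give
\[
\sum_iw_i\Delta_i(P_0)\le\frac18+\frac{19}{160}<\frac14.
\]
Let $P$ be the law of $480x$ conditioned on $N_r(x)\le2$ for all $r$. This measure is symmetric. By Lemma \ref{lem:flux}, it is within $\sum_r\psi_r/\kappa$ of $P_0$ in total variation. Hence $\sum_iw_i\Delta_i(P)<1/3$ once $\kappa$ is large enough.

Under this conditioning, $\|A(x)\|<1$ and $\|Y_{a,b}(x)\|\le2T_j$ for all $a\in\mathcal N_j$ and all $b$. It follows that $\|D_{\delta_u}(x)\|\le9\sqrt\alpha$, and by \eqref{eq:decomp} that
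\[
\|D_a(x)\|\le6T_j+18\sqrt\alpha\qquad\text{for all }a\in\mathcal N_j.
\]
Since $D_a$ is linear in $a$, twice this bound holds for every $j$-sparse unit vector. By \eqref{eq:T}, the measure $P$ is therefore supported on $K$, provided $C_0$ is a sufficiently large universal constant. Corollary \ref{cor:weights} now gives a sign vector in $K$.
\end{proof}

\section{Extension to arbitrary graphs}\label{sec:general}

A bridge belongs to only one part of a partition, so Theorem \ref{th:main} needs some hypothesis on the graph. No hypothesis is needed if the sparsifiers may share edges. The \emph{average} of several graphs on the same vertices is obtained by averaging their edge weights.

\begin{theorem}\label{th:general}
Let $G$ be any weighted graph with $n$ vertices and $m$ edges, let $0<\epsilon\le1$, and let $k\ge2$ be an integer. There are reweighted subgraphs $H_1,\dots,H_k$ of $G$, each with at most $Cn/\epsilon^2$ edges, such that for every $j$, the average of any $j$ of them is a $C\eta(\epsilon,k,j)$-spectral approximation of $G$. If $m\le kn/\epsilon^2$, we can also ensure that the average of all $k$ is exactly $G$.
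\end{theorem}

We divide the edges of high leverage into parallel edges, as in \cite{PZ}. Since we now need every part to be sparse, we also add a coordinate that counts edges.

\begin{proof}
We may assume that $G$ has an edge. If $m\le kn/\epsilon^2$, let $G'=G$. Otherwise, let $G'$ be a BSS sparsifier of $G$ with error at most $\epsilon/\sqrt k$. In both cases $G'$ has $O(kn/\epsilon^2)$ edges.

Put $\ell=\epsilon^2/k$. Divide each edge $e$ of $G'$ into $\lceil\ell_e/\ell\rceil$ parallel edges of equal weight, where $\ell_e$ is its leverage score in $G'$. The new edges have leverage scores at most $\ell$, and their number $m'$ satisfies $1/\ell\le m'=O(kn/\epsilon^2)$. To each new edge, assign the vector
\[
v_e=\frac1{\sqrt2}\left(L_{G'}^{+/2}b_e,\ \frac1{\sqrt{m'}}\right)\in\R^{n+1}.
\]
Then $|v_e|^2\le\ell$, and the inequality $(y+z)(y+z)^T\preceq2yy^T+2zz^T$ gives $\sum_ev_ev_e^T\preceq I$. Apply Theorem \ref{th:vectors}. Let $H_u$ consist of the edges of $S_u$, with weights multiplied by $k$ and copies of the same edge recombined. The average of all the $H_u$ is $G'$.

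The last diagonal entry of $X_u$ is $\frac12(k|S_u|/m'-1)$, and its absolute value is at most $C\epsilon$. Hence $|S_u|=O(m'/k)=O(n/\epsilon^2)$. The upper left $n\times n$ blocks show that the average of any $j$ of the $H_u$ has error $O(\eta(\epsilon,k,j))$ with respect to $G'$. The same holds with respect to $G$, because $\epsilon/\sqrt k\le\min\{1,\eta(\epsilon,k,j)\}$.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

Each term of \eqref{eq:eta} is forced by a complete graph. A large one forces the first term, since a union of $j$ parts must put too much weight on the few edges it has. A small one forces the second, since many parts must miss the same edges at some vertex. Both arguments allow arbitrary weights. Below, $K_n$ has unit weights.

\begin{lemma}\label{lem:lower}
Let $d\ge1$ be an integer, and let $H_1,\dots,H_k$ be weighted graphs on the same $n$ vertices with at most $kdn/2$ edges in total. Let $1\le j\le k/2$, and suppose that the average of any $j$ of them is a $\theta$-spectral approximation of $K_n$.
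\begin{enumerate}
\item[(i)] If $n=kd+1$, then $\theta\ge1/(8\sqrt{jd})$.
\item[(ii)] If $n=24d+1$, then $\theta\ge\sqrt r/(25d)$, where $r=\min\{\lfloor\log_2(k/j)\rfloor,\,8d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $H$ is an average of $j$ of the graphs, then $\|L_H-L_{K_n}\|\le\theta n$. So every row of $L_H-L_{K_n}$ has length at most $\theta n$. Choose a vertex $o$ that meets at most $kd$ edges in the $k$ graphs together.

For (i), we may assume $\theta\le1/4$. Let $H$ be the average of the $j$ graphs in which $o$ meets the fewest edges. Then $o$ has at most $jd\le(n-1)/2$ neighbors in $H$, and its weighted degree is at least $3(n-1)/4$. The entries of row $o$ of $L_H-L_{K_n}$ at these neighbors therefore sum to at most $-(n-1)/4$. By Cauchy-Schwarz, $\theta n\ge(n-1)/(4\sqrt{jd})$.

For (ii), discard the graphs in which $o$ has more than $4d$ neighbors. At least $3k/4$ remain. Now select $r$ distinct vertices other than $o$, one at a time. At each step there are at least $16d$ candidates, so one of them is adjacent to $o$ in at most a quarter of the remaining graphs. Select it and discard those graphs. Since $r\ge1$, the number of graphs left at the end is at least
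\[
(3/4)^{r+1}k\ge2^{-r}k\ge j.
\]
Let $H$ be the average of $j$ of them. It has no edge from $o$ to a selected vertex, so row $o$ of $L_H-L_{K_n}$ has $r$ entries equal to $1$. Thus $\theta n\ge\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\epsilon=\sqrt{k\ell}$ and $d=\lceil4/\epsilon^2\rceil\le5/\epsilon^2$. Let $G_1=K_{kd+1}$, whose leverage scores are $2/(kd+1)\le\ell$. Given a partition of $G_1$, apply Lemma \ref{lem:lower}(i) to the parts with their weights multiplied by $k$. Some rescaled union of $j$ parts has error at least $c\epsilon/\sqrt j$. If $k<24$ we are done, because then $\eta(\epsilon,k,j)\le2\epsilon=O(\epsilon/\sqrt j)$.

If $k\ge24$, let $n=24d+1$, and form $G_2$ by dividing every edge of $K_n$ into $\lfloor k/24\rfloor\ge k/48$ parallel edges of equal weight. This graph has at most $kdn/2$ edges, and its leverage scores are at most $4/(kd)\le\ell$. Since $\lfloor\log_2(k/j)\rfloor\ge\frac13\log(\eu k/j)$ for $j\le k/2$, Lemma \ref{lem:lower}(ii) gives a rescaled union of $j$ parts with error at least $c\min\{\epsilon,\epsilon^2\sqrt{\log(\eu k/j)}\}$. The disjoint union of $G_1$ and $G_2$ forces both bounds.
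\end{proof}

\begin{remark}
Lemma \ref{lem:lower} applies directly to the graphs of Theorem \ref{th:general}, with $d$ of order $1/\epsilon^2$. So the error in that theorem is also optimal in the worst case, up to a constant factor, for every $j\le k/2$.
\end{remark}

\section{Conclusions \& Further Directions}

We have determined, up to constant factors and in the worst case, how accurate all unions of parts in a Kadison-Singer partition can be at once. With at most $\ell^{-1/2}$ parts, every union can meet the error bound that recursive halving gives only for its own subtrees. With more parts, the worst case is governed by the chance that many parts omit the same few edges.

Two questions remain. First, our proof does not give an efficient algorithm. Kadison-Singer signings can now be found in polynomial time (see \cite{Walk} and the references there), but our construction uses a number of constraints exponential in $k$. Can the partition of Theorem \ref{th:main} be found in time polynomial in $k$ and the size of the graph? Second, we have not tried to optimize constants. It would be interesting to know for which $j$ and $k$ the complete graph has a partition in which every union of $j$ parts approaches the Ramanujan bound.

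\end{document}
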